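\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\fh}{\hat f}
\newcommand{\F}{{\cal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\em #1.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{False Change Points of Convex Smoothers\\ and the Exponent $4/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No least squares estimator with a convex penalty is both rate optimal over a
total variation class and free of false extrema. The same holds for inflection
points and for change points of every order. For functions of bounded variation
we determine the loss exactly: the best mean square error of a convex smoother
without false extrema is of order $(\ln N/N)^{4/7}$, whereas the minimax rate
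is $N^{-2/3}$.
\end{abstract}

\section{Convergence of Convex Smoothers}

A curve estimate is often read for its peaks and inflection points, and these
should not be artifacts of the noise. Mammen, Marron and Fisher (1992) and
Riedel (1997a) showed that a kernel smoother tuned for mean square error has
false change points with nonvanishing probability. Riedel (1997b) removes them
by imposing constraints taken from a pilot estimate. Davies and Kovac (2001)
control the extrema of the taut string by adjusting its tube locally. In both
methods the data are used to choose a convex fitting problem, which is then
solved. Could a single, well chosen convex penalty do the same job?

We prove that it cannot, whatever the penalty. For local extrema we also find
the best rate that a convex penalty can achieve, and a penalty that achieves it.

\medskip\noindent
{\bf Assumption A} {\em We observe $y_i=f_i+\sigma z_i$, $i=1,\ldots,N$, where
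$f_i=f(i/N)$ and the $z_i$ are independent standard normal variables. The numbers
$\sigma>0$, $V>0$ and the integer $\ell\ge1$ are fixed as $N\to\infty$.}
\medskip

We write $\|\cdot\|$ for the Euclidean norm and $\nabla g_i=g_i-g_{i-1}$.
The number of $\ell$-change points of $g\in\mathbb R^N$, denoted $K_\ell(g)$, is the
number of sign changes of $\nabla^\ell g$ after zeros are discarded. Thus $K_1$
counts interior extrema and $K_2$ counts inflection points. An estimate $\fh$
has {\em false change points} if $K_\ell(\fh)>K_\ell(f)$. We measure accuracy by
\[
{\cal R}_\ell(\fh)=\sup_{f\in\F_\ell}\frac1N\E\|\fh-f\|^2,\qquad
\F_\ell=\Big\{f:\ N^{\ell-1}\sum_{i>\ell}|\nabla^\ell f_i|\le V\Big\}.
\]
A {\em convex smoother} is an estimator of the form
\begin{equation}\label{prox}
\fh(y)=\arg\min_{g\in\mathbb R^N}\Big\{\tfrac12\|y-g\|^2+P(g)\Big\},
\end{equation}
where $P:\mathbb R^N\to(-\infty,\infty]$ is proper, convex and lower
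semicontinuous. The penalty may depend on $N,\sigma,V$ and $\ell$ in any way, but
not on $y$. Examples are smoothing splines, symmetric linear smoothers with
spectrum in $[0,1]$, soft thresholding in an orthonormal basis, total variation
denoising, trend filtering, lasso fits from any finite dictionary, and least
squares over any closed convex set.

The minimax rate over $\F_\ell$ is $N^{-2\ell/(2\ell+1)}$. Linear smoothers do not
attain it (Donoho and Johnstone 1998), but convex smoothers do (Mammen and van de
Geer 1997, Tibshirani 2014, Guntuboyina et al.\ 2020). Our main result,
Theorem \ref{lower}, is that a convex smoother which avoids false change points
with any fixed positive probability has
\[
{\cal R}_\ell(\fh)\ \ge\ c\,(\ln N/N)^{(6\ell-2)/(6\ell+1)} .
\]
The exponent is $4/7$ instead of $2/3$ for extrema, and $10/13$ instead of $4/5$
for inflection points. Theorem \ref{many} shows that a rate optimal convex
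smoother has polynomially many false change points.

Failures of this kind are known for particular penalties, such as the staircase
effect of the fused lasso (Rojas and Wahlberg 2014). Lower bounds for whole
families of penalties are known in sparse linear regression (Zhang, Wainwright
and Jordan 2017, Celentano and Montanari 2022). Those bounds concern the error
alone, and in our problem convexity costs nothing in the rate of error alone.
We know of no earlier lower bound on shape that covers all convex penalties.

We begin with the positive result. We add to the total variation the sum of all
pairwise differences:
\begin{equation}\label{pen}
P(g)=\lambda\sum_{i>1}|g_i-g_{i-1}|+\mu\sum_{i<j}|g_i-g_j| .
\end{equation}
The second term is the clustering penalty of She (2010) and Hocking et al.\
(2011); Bach (2011) studies the level sets produced by both terms. For
nonconstant $g$, a {\em peak} is a maximal run of equal values that exceeds its one
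or two neighboring values. A {\em trough} is a peak of $-g$. We write $\bar f_I$ for
the average of $f$ over $I$.

\begin{thm}[A convex smoother without false extrema]\label{upper}
Let Assumption A hold. Put $b=\sigma\sqrt{8\ln N}$ and $n_0=(bN^3/V)^{2/7}$, and
use (\ref{pen}) with $\lambda=bn_0^{1/2}$ and $\mu=bn_0^{-3/2}$.

\noindent
i) For every $f\in\mathbb R^N$, with probability at least $1-N^{-2}$, we have
$K_1(\fh)\le K_1(f)$. On the same event, if $\fh$ has a peak $I$ with value $a$ and
a trough $I'$ with value $a'<a$, then $\bar f_I-\bar f_{I'}\ge a-a'$.

\noindent
ii) For large $N$,
${\cal R}_1(\fh)\le C\,V^{6/7}(\sigma^2\ln N/N)^{4/7}$, with $C$ absolute.
\end{thm}

With $\mu=0$ the estimator is the taut string. The corresponding guarantee then
uses $\lambda$ of order $\sigma\sqrt N$, and the error bound is of order $N^{-1/2}$.
Both our upper and lower bounds rest on the following classical facts.

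\begin{thm}[Moreau (1965)]\label{moreau}
For every convex smoother, $y-\fh(y)$ is a subgradient of $P$ at $\fh(y)$, and
$\|\fh(y)-\fh(y')\|\le\|y-y'\|$. The minimum value $M(y)$ in (\ref{prox}) is a
convex, differentiable function of $y$, with gradient $y-\fh(y)$.
\end{thm}

\pf{Proof of Theorem \ref{upper}}
Considering $n\le n_0$ and $n\ge n_0$ separately gives $b\sqrt n\le\lambda+\mu n^2$.
By a union bound, with probability at least $1-N^{-2}$,
\begin{equation}\label{noise}
\Big|\sigma\sum_{i\in I}z_i\Big|\le\lambda+\mu|I|^2\quad\mbox{for all intervals }I .
\end{equation}
Assume (\ref{noise}) and write $g=\fh$.

For (i), we may take $g$ nonconstant. Sum the subgradient $y-g$ over a peak $I$
with value $a$. The first term of (\ref{pen}) contributes at least $\lambda$. In the
second term, pairs inside $I$ cancel. A pair with $i\in I$, $j\notin I$ contributes
$\mu$ if $g_j<a$, and at least $-\mu$ otherwise. Hence
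\[
\sum_{i\in I}(y_i-a)\ge\lambda+\mu|I|\big(2\,\#\{g<a\}-N+|I|\big).
\]
Using (\ref{noise}), and treating troughs in the same way, we obtain
\[
\bar f_I\ge a+\mu(2\,\#\{g<a\}-N),\qquad
\bar f_{I'}\le a'+\mu(2\,\#\{g\le a'\}-N).
\]
If $a'<a$, subtraction gives $\bar f_I-\bar f_{I'}\ge a-a'$. There are $K_1(g)+2$
peaks and troughs, and they alternate. Choosing a maximizer of $f$ in each peak and
a minimizer in each trough shows that $K_1(f)\ge K_1(g)$.

For (ii), let $f\in\F_1$. If $|S|\le N/2$, summing (\ref{noise}) over the maximal
intervals of $S$ gives $|\sigma\sum_S z_i|\le P(1_S)$. Let $d=g-f$ and let $m$ be a
median of its coordinates. Integrate the last bound over the sets $\{d>t\}$ for
$t>m$, and $\{d<t\}$ for $t<m$. Since $Nm^2\le2\|d\|^2$, this gives
\[
\sigma\ip zd\le P(d)+\sqrt2\,\sigma|\zeta|\,\|d\|,\qquad \zeta=N^{-1/2}\textstyle\sum_i z_i .
\]
The subgradient inequality is $\|d\|^2\le\sigma\ip zd+P(f)-P(g)$. By the triangle
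inequality,
\[
P(d)+P(f)-P(g)\le2\lambda V+2\mu\sum_{i<j}|d_i-d_j|\le2\lambda V+2\mu N^{3/2}\|d\| .
\]
Therefore $\|d\|^2\le4\lambda V+(2\mu N^{3/2}+\sqrt2\sigma|\zeta|)^2$.
When (\ref{noise}) fails we use $\|d\|\le\sigma\|z\|+\sqrt N(2\lambda+\mu N)$, which
adds $O(\sigma^2+\lambda^2/N+\mu^2N)$ to $\E\|d\|^2$. The dominant terms are
$\lambda V=\mu^2N^3=b^{8/7}V^{6/7}N^{3/7}$.
\eop

To show that no penalty does better, we study the expected value of $M$ along a
family of staircases.

\section{Increments of the Moreau Envelope}

In this section $\sigma=1$ and $\fh$ is an arbitrary convex smoother. We write
$K=K_\ell$. Constants $c,C>0$ depend only on $\ell$ and may change from line to line.
Define $J(f)=\E M(f+z)$. By Theorem \ref{moreau}, $J$ is finite and convex, and its
gradient is minus the bias:
\begin{equation}\label{grad}
J'(f)=f-\E\fh(f+z).
\end{equation}

The idea is as follows. We place a narrow spike at each step of a staircase.
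An accurate estimate spends all of its permitted change points on these spikes.
It must then ignore any noise that would bend it the wrong way between two steps.
By convexity, $J$ must increase when those two steps are moved closer together.
With $k$ steps we can make $k^2/4$ such moves in succession. But (\ref{grad}) bounds
the total increase by the bias times the distance between the first and last
staircases.

\medskip\noindent
{\bf Assumption B} {\em We have $\E\|\fh-f\|^2\le R$ for all $f\in\F_\ell$. An even
integer $k$, an integer $w$ and a number $H>0$ are given. With
$n=\lfloor N/(2k+1)\rfloor$ and $\eta=H\sqrt w$, they satisfy
\[
k,w\ge1/c_0,\qquad kw\le c_0n,\qquad kH(N/w)^{\ell-1}\le c_0V,\qquad
R\le\frac{k\eta^2}{2\ell},
\]
where $c_0>0$ is sufficiently small, depending only on $\ell$.}
\medskip

We use two standard facts. First, a $1$-Lipschitz function of $z$ exceeds its mean
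by more than $x$ with probability at most $e^{-x^2/2}$. Second, take any subset of
the design points and form the $\ell$th divided differences of $g$ over consecutive
groups of $\ell+1$ of them. This sequence has at most $K(g)$ sign changes. Indeed,
after one point is deleted, the new $i$th divided difference is a convex
combination of the old $i$th and $(i+1)$st.

\medskip\noindent{\bf Staircases.}
Let $v(x)=\prod_{i=1}^{\ell-1}(x-i)(n+i-x)$, and define the discrete Legendre polynomial
\[
L(x)=n^{1-\ell}\sum_{i=0}^{\ell-1}(-1)^i\binom{\ell-1}{i}v(x+i).
\]
It has degree $\ell-1$, and $L=1$ when $\ell=1$. Since $v$ vanishes at $1,\ldots,\ell-1$
and at $n+1,\ldots,n+\ell-1$, summation by parts gives
\begin{equation}\label{leg}
\sum_{x=1}^nL(x)g_x=n^{1-\ell}\sum_{x=\ell}^nv(x)\,\nabla^{\ell-1}g_x ,
\end{equation}
where the weights $v(x)$ are positive. Also, coefficient by coefficient in $\theta$,
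\begin{equation}\label{lim}
L(n\theta)=(-d/d\theta)^{\ell-1}[\theta(1-\theta)]^{\ell-1}+O(1/n).
\end{equation}

For $j=1,\ldots,k$, let $I_j=\{(2j-1)n+1,\ldots,2jn\}$ and let $L_j$ be the polynomial
$L$ translated to $I_j$. Let $Q_j$ be $I_j$ extended by $\lfloor n/2\rfloor$ points on each
side. The $Q_j$ are disjoint, and $|L_j|\le C$ on $Q_j$. We write $\|\cdot\|_j$ for the
Euclidean norm on $Q_j\cup Q_{j+1}$. For $\omega\in\{0,1\}^k$, put
\[
t_j=(2j-1+\omega_j)n+1,\qquad s_\omega(x)=H\sum_{j=1}^kL_j(x)\,1\{x\ge t_j\}.
\]
Thus step $j$ is at the left end of $I_j$ if $\omega_j=0$, and at its right end if
$\omega_j=1$. On the $j$th {\em floor}, $[t_j,t_{j+1})$, the staircase $s_\omega$ is a
polynomial of degree less than $\ell$.

Floor $j$ is {\em wide} if $(\omega_j,\omega_{j+1})=(0,1)$. It then begins with $I_j$ and
ends with $I_{j+1}$. Let $\omega^j$ be the result of changing this pair to $(1,0)$. Then
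\begin{equation}\label{chord}
s_{\omega^j}-s_\omega=H(L_{j+1}1_{I_{j+1}}-L_j1_{I_j})=Du_j,
\end{equation}
where $u_j$ is a unit vector, $D$ does not depend on $j$, and
$cH\sqrt n\le D\le CH\sqrt n$. Two wide floors are never adjacent. Hence, for a given
$\omega$, the sets $Q_j\cup Q_{j+1}$ of the wide floors are disjoint and their $u_j$ are
orthonormal.

\medskip\noindent{\bf Test signals.}
Let $\rho(x)=\binom{x+\ell-1}{\ell-1}$ for $x\ge0$ and $\rho(x)=0$ for $x<0$, so that
$\nabla^\ell\rho$ is the unit mass at $0$. We round off step $j$ by replacing it with
\[
W_j(x)=w^{1-\ell}\sum_{i=0}^{\ell-1}c_{ji}\,\rho(x-t_j-iw),
\]
where the $c_{ji}$ are chosen so that $W_j=HL_j$ for $x\ge t_j+(\ell-1)w$. This is
possible with $|c_{ji}|\le CH$. Indeed, in the variable $\theta=(x-t_j)/w$, the
polynomial $L_j$ has bounded coefficients, and the $\ell$ polynomials being combined
tend, as $w\to\infty$, to the basis $(\theta-i)^{\ell-1}/(\ell-1)!$.

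The spike is the discrete B-spline
\[
B(x)=w^{1-\ell}\sum_{i=0}^{\ell}(-1)^i\binom\ell i\rho(x-iw).
\]
It equals $w^{1-\ell}$ times the $\ell$-fold convolution of $1_{[0,w)}$. So it is supported
in $[0,\ell w)$, and $0\le B\le1$, $\sum B=w$, $w/\ell\le\|B\|^2\le w$. Put
$B_j=\epsilon_jB(\cdot-t_j)$, where $\epsilon_j=(-1)^{\ell+1}$ if $\omega_j=0$ and
$\epsilon_j=-1$ if $\omega_j=1$. Our signals are
\[
f(\omega,a)=\sum_{j=1}^k(W_j+a_jB_j),\qquad
a\in{\cal A}=\Big\{a:\ a_j\ge AH,\ \sum_j(a_j-AH)^2\le kH^2\Big\}.
\]
Here $A\ge1$ is a large constant depending only on $\ell$, fixed before $c_0$.
For $\ell=1$ this is a rising staircase with an overshoot or an undershoot at each
step. The following properties are immediate from the construction.

\begin{itemize}
\item[(a)] For large $A$, $\nabla^\ell f(\omega,a)$ is nonzero exactly at the points
$t_j+iw$, $0\le i\le\ell$, where its sign is $\epsilon_j(-1)^i$. If floor $j$ is wide,
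the last sign at step $j$ and the first sign at step $j+1$ are both negative.
\item[(b)] $N^{\ell-1}\sum|\nabla^\ell f(\omega,a)|\le CkH(N/w)^{\ell-1}$, so
$f(\omega,a)\in\F_\ell$.
\item[(c)] $f(\omega,a)-s_\omega$ vanishes outside the intervals $[t_j,t_j+\ell w)$. On
the $j$th of them it differs from $a_jB_j$ by at most $C_0H$, with $C_0$ independent
of $A$. In particular, $\|f(\omega,a)-s_\omega\|^2\le Ck\eta^2$.
\end{itemize}

The risk bound alone would allow the smoother to erase some of the spikes.
We prevent this by fitting the spike heights to the smoother. Define
\begin{equation}\label{U}
U(\omega)=\max_{a\in{\cal A}}\Big\{J(f(\omega,a))-\tfrac12\|B\|^2\sum_j(a_j-AH)^2\Big\},
\end{equation}
and let $f_\omega$ be the signal given by a maximizing $a$.

\begin{lemma}\label{pin}
Let Assumption B hold and fix $\omega$. There are Borel sets $\Pi\subset\mathbb R^N$ and
$G_j\subset\Pi$, one for each wide floor, such that

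\noindent
i) $\PP\{\fh(f_\omega+z)\notin\Pi\}\le(k+1)e^{-\eta^2/2}$;

\noindent
ii) $K(g)\ge K(f_\omega)+2\,\#\{j\mbox{ wide}:g\notin G_j\}$ for all $g\in\Pi$;

\noindent
iii) $D\ip{g-s_\omega}{u_j}\le C(\eta^2+\|g-s_\omega\|_j^2)$ for all $g\in G_j$.
\end{lemma}

\pf{Proof}
Let $a$ be the maximizer, $b_j=a_j-AH$ and $\gamma_j=\ip{J'(f_\omega)}{B_j}/\|B\|^2$.
The $B_j$ are orthogonal, so (\ref{grad}) gives $\|\gamma\|^2\le\ell R/w\le kH^2/2$.
Shrinking $b$ toward $0$ is feasible in (\ref{U}). Hence $\ip{\gamma-b}{b}\ge0$ and
$\|b\|\le\|\gamma\|$. The quadratic constraint in ${\cal A}$ is therefore inactive.
Increasing any single $a_j$ is then feasible, and so $\gamma_j\le b_j$. By (c),
\[
\ip{\E\fh(f_\omega+z)-s_\omega}{B_j}\ge(a_j-\gamma_j)\|B\|^2-C_0Hw\ge(A/\ell-C_0)Hw .
\]
Also $\E\|\fh(f_\omega+z)-s_\omega\|\le C\sqrt k\,\eta$. Let $\Pi$ be the set of $g$ for
which $e=g-s_\omega$ satisfies
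\[
\|e\|\le(C+1)\sqrt k\,\eta,\qquad \ip e{B_j}\ge(A/\ell-C_0-1)Hw\quad\mbox{for all }j .
\]
Gaussian concentration gives (i).

Let $g\in\Pi$ and fix a step $j$. Since $B\ge0$ and $\sum B=w$, there is a point
$x_0\in[t_j,t_j+\ell w)$ with $\epsilon_je(x_0)\ge(A/\ell-C_0-1)H$. Put
\[
r_j=\ell w+\Big\lceil H^{-2}\sum_{x\in Q_j}e(x)^2\Big\rceil .
\]
Then $r_j\le Ckw$, so $(2\ell+2)r_j\le n/4$ when $c_0$ is small. Any $r_j$ consecutive
points of $Q_j$ include one where $|e|\le H$. For $i=1,\ldots,\ell$, choose such points
$x_i$ and $x_{-i}$ to the right and left of $x_0$, at distances in
$[(2i-1)r_j,2ir_j)$.

The gaps between $x_{-\ell},\ldots,x_\ell$ lie between $r_j$ and $3r_j$. Thus the weights
in their $\ell$th divided differences have magnitudes within a constant factor of
$r_j^{-\ell}$. On $Q_j$, the staircase $s_\omega$ is within a constant times $H$ of a
single polynomial of degree less than $\ell$. Neither constant depends on $A$.
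For large $A$ the value at $x_0$ therefore dominates, and the divided difference of
$g$ over $x_{i-\ell},\ldots,x_i$ has sign $\epsilon_j(-1)^i$ for $0\le i\le\ell$.
Taken over all steps, these signs reproduce the sign sequence of
$\nabla^\ell f_\omega$ in (a).

For a wide floor $j$, put $m=(2\ell+2)\max(r_j,r_{j+1})$ and trim $m$ points from each
end of the floor. The trimmed floor lies strictly between the points chosen at
steps $j$ and $j+1$. Let $G_j$ be the set of $g\in\Pi$ whose restriction to the trimmed
floor has all $\ell$th differences nonpositive. If $g\notin G_j$, add to the chosen
points $\ell+1$ consecutive points of the trimmed floor with positive $\ell$th
difference. By (a), this puts a positive sign between two negative ones.
Doing so for every such floor proves (ii).

Finally, let $g\in G_j$. Then $\nabla^{\ell-1}e$ is nonincreasing on the trimmed floor.
Let $\tilde L_j$ and $\tilde L_{j+1}$ be the discrete Legendre polynomials of the trimmed
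$I_j$ and $I_{j+1}$, extended by zero. Both intervals have length $n-m$, so (\ref{leg})
gives $\ip e{\tilde L_{j+1}-\tilde L_j}\le0$. By (\ref{lim}), $|L_j-\tilde L_j|\le Cm/n$ on
the trimmed $I_j$, while $|L_j|\le C$ on the $m$ removed points. The same holds for
$j+1$. Therefore
\[
\|Du_j-H(\tilde L_{j+1}-\tilde L_j)\|\le CH\sqrt m,\qquad
D\ip e{u_j}\le CH\sqrt m\,\|e\|_j .
\]
Since $H^2m\le C(\eta^2+\|e\|_j^2)$, this proves (iii).
\eop

We now convert the shape restriction into an increase of $U$. For a wide floor $j$
of $\omega$ and $\tau\ge0$, define
\[
\pi_j(\tau)=\PP\{\fh(f_\omega+\tau u_j+z)\in G_j\},\qquad
\xi_j(\tau)=\sqrt{2\ln(4/\pi_j(\tau))}.
\]

\begin{thm}[Increment bound]\label{inc}
Let Assumption B hold and fix $\omega$. There are numbers $Z_j\ge0$, indexed by the wide
floors, with $\sum Z_j^2\le Ck\eta^2$, such that
\begin{align}
U(\omega^j)-U(\omega)&\ge-DZ_j-CZ_j^2,\label{crude}\\
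U(\omega^j)-U(\omega)&\ge D\,(\tau-\xi_j(\tau))-CZ_j^2
\qquad\mbox{whenever }\tau,\xi_j(\tau)\le\eta .\label{gain}
\end{align}
\end{thm}

\pf{Proof}
Write $f=f_\omega=f(\omega,a)$, $q=f-s_\omega$ and $e_\tau=\fh(f+\tau u_j+z)-s_\omega$. Set
\[
Z_j=\sqrt w\,(a_j+a_{j+1})+\E\|e_0\|_j\ \ge\ \eta .
\]
The bound on $\sum Z_j^2$ follows from $a\in{\cal A}$, from
$\E\|e_0\|^2\le2R+2\|q\|^2$, and from the disjointness noted after (\ref{chord}).

Let $0\le\tau\le\eta$. Since $\fh$ is $1$-Lipschitz, $\E\|e_\tau\|_j\le2Z_j$. By (\ref{grad}),
\[
J'(f+\tau u_j)=q+\tau u_j-\E e_\tau,\qquad \|J'(f+\tau u_j)\|_j\le CZ_j .
\]
Let $f^*=f(\omega^j,a)$, with the same heights $a$. By (\ref{chord}) and (c),
$f^*=f+Du_j+d$, where $d$ is supported in $Q_j\cup Q_{j+1}$ and $\|d\|\le CZ_j$.
We use (\ref{U}), and then the convexity of $J$ at $f+\tau u_j$ and at $f$:
\begin{align*}
U(\omega^j)-U(\omega)&\ge J(f^*)-J(f)\\
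&\ge\ip{J'(f+\tau u_j)}{(D-\tau)u_j+d}+\tau\ip{J'(f)}{u_j}\\
&\ge D\ip{J'(f+\tau u_j)}{u_j}-CZ_j^2 .
\end{align*}
The coordinates of $Du_j$ are bounded by $CH$. By (c), it follows that
$|D\ip q{u_j}|\le CHw(a_j+a_{j+1})\le CZ_j^2$. Hence
\begin{equation}\label{mid}
U(\omega^j)-U(\omega)\ge D\,(\tau-\E\ip{e_\tau}{u_j})-CZ_j^2 .
\end{equation}
Taking $\tau=0$ gives (\ref{crude}).

Now suppose $\xi=\xi_j(\tau)\le\eta$. By Gaussian concentration, each of the inequalities
\[
\ip{e_\tau}{u_j}\ge\E\ip{e_\tau}{u_j}-\xi,\qquad \|e_\tau\|_j\le2Z_j+\xi
\]
fails with probability at most $\pi_j(\tau)/4$. So there is a value of $z$ for which
both hold and $\fh(f+\tau u_j+z)\in G_j$. Lemma \ref{pin}(iii) at this value gives
$D\,\E\ip{e_\tau}{u_j}\le D\xi+CZ_j^2$. Substituting in (\ref{mid}) proves (\ref{gain}).
\eop

We cannot add these increments along a fixed sequence of moves, since the smoother
could concentrate its error on the floor that is to be moved next. We choose the
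order at random, using the corner growth model (Rost 1981).

\begin{lemma}\label{growth}
Let Assumption B hold. Suppose that $\Gamma,\Lambda\ge0$ and that, for every $\omega$,
\begin{equation}\label{drift}
\sum_{j\ {\rm wide}}[U(\omega^j)-U(\omega)]\ge\Gamma\,\#\{j\mbox{ wide}\}-\Lambda .
\end{equation}
Then $\Gamma k^2/4\le3k\Lambda+CD\sqrt{kR}$.
\end{lemma}

\pf{Proof}
Start from the word $\omega^-$ with $k/2$ zeros followed by $k/2$ ones. In continuous
time, change each adjacent pair $(0,1)$ to $(1,0)$ at rate one. After exactly $k^2/4$
moves, at a time $T$, the chain stops at the reversed word $\omega^+$. The expected time
integral of the number of wide floors is therefore $k^2/4$. Dynkin's formula and
(\ref{drift}) give
\[
U(\omega^+)-U(\omega^-)\ge\Gamma k^2/4-\Lambda\,\E T .
\]
Number the zeros from the right and the ones from the left. The exchange of zero $i$
with one $i'$ becomes available when the exchanges $(i-1,i')$ and $(i,i'-1)$, if they
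exist, have occurred. Thus $T$ is a maximum, over at most $2^k$ lattice paths, of sums
of fewer than $k$ independent unit exponential variables. It follows that
$\E e^{T/2}\le4^k$, and Jensen's inequality gives $\E T\le3k$.

The class $\F_\ell$ is convex, and $\|J'\|\le\sqrt R$ on it by (\ref{grad}). Using
(\ref{U}), (b) and (c),
\[
U(\omega^+)-U(\omega^-)\le\sqrt R\,\max_{a\in{\cal A}}\|f(\omega^+,a)-f(\omega^-,a)\|
\le C\sqrt{kR}\,(D+\eta).
\]
Finally, $\eta\le CD$ because $w\le n$.
\eop

\section{Number of false change points}

We first bound the accuracy of a convex smoother that has even a small chance of
avoiding false change points.

\begin{thm}\label{lower}
There are $c,\delta>0$, depending only on $\ell$, such that the following holds under
Assumption A for all $N\ge N_0(\ell,V/\sigma)$. If a convex smoother satisfies
\begin{equation}\label{honest}
\PP\{K_\ell(\fh)\le K_\ell(f)\}\ge N^{-\delta}\qquad\mbox{for all }f\in\F_\ell,
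\end{equation}
then
\[
{\cal R}_\ell(\fh)\ge c\,V^{6/(6\ell+1)}
\left(\frac{\sigma^2\ln N}{N}\right)^{(6\ell-2)/(6\ell+1)} .
\]
\end{thm}

Together with Theorem \ref{upper}, this settles the case of extrema, including the
logarithm and the dependence on $V$ and $\sigma$.

\begin{cor}[Exact rate]
Let Assumption A hold and fix $0<\alpha<1$. Consider the convex smoothers with
$\PP\{K_1(\fh)>K_1(f)\}\le\alpha$ for all $f\in\F_1$. For large $N$, the infimum of
${\cal R}_1(\fh)$ over these smoothers is within absolute constant factors of
\[
V^{6/7}\,(\sigma^2\ln N/N)^{4/7}.
\]
The same is true if the shape condition is required for all $f\in\mathbb R^N$.
\end{cor}

\pf{Proof of Theorem \ref{lower}}
Replacing $y$, $V$ and $P(g)$ by $y/\sigma$, $V/\sigma$ and $P(\sigma g)/\sigma^2$, we may
take $\sigma=1$. Let $R=N{\cal R}_\ell(\fh)$. Let $k$ be the largest even integer not
exceeding $c_1(V^2N/\ln N)^{1/(6\ell+1)}$, and put
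\[
\tau^2=\tfrac12\ln k,\qquad H=k^2\tau/\sqrt n,\qquad w=\lfloor c_2n/k^2\rfloor .
\]
The small constant $c_2$ is fixed below, and $c_1$ is chosen after it. For large $N$,
\[
\tfrac12c_2k^2\tau^2\le\eta^2\le c_2k^2\tau^2\le Cc_2D\tau,\qquad
kH(N/w)^{\ell-1}\le Cc_2^{1-\ell}\,\frac{\tau k^{3\ell+1/2}}{\sqrt N}.
\]
The last expression is at most $c_0V$ when $c_1$ is small. Also $k,w\to\infty$ and
$kw/n\to0$. It suffices to prove $R\ge ck^3\tau^2$, since $\ln k\ge c\ln N$ for large
$N$. This bound holds if $R>k\eta^2/(2\ell)$, so we may suppose that Assumption B is
satisfied.

Choose $\delta$ so that $N^{-\delta}\ge k^{-1/20}$ for large $N$. Fix $\omega$, and let $G$
be the event that $\fh(f_\omega+z)\in\Pi$ and $K(\fh(f_\omega+z))\le K(f_\omega)$.
By (\ref{honest}) and Lemma \ref{pin}(i), $\PP(G)\ge\beta$, where $\beta=k^{-1/20}/2$.
By Lemma \ref{pin}(ii), on $G$ the estimate belongs to every $G_j$. Hence
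\[
\pi_j(0)\ge\beta,\qquad \pi_j(\tau)\ge\E\big[1_G\,e^{\tau\ip z{u_j}-\tau^2/2}\big].
\]
Suppose that $m\ge1$ wide floors have $\pi_j(\tau)<\beta/2$. Their likelihood ratios are
independent, because the $u_j$ are orthonormal. The average $Y$ of these ratios has
mean one and variance at most $e^{\tau^2}/m$. Thus
\[
\beta/2\le|\E[1_G(Y-1)]|\le(\sqrt k/m)^{1/2},\qquad\mbox{so}\qquad m\le16k^{3/5}.
\]

We apply (\ref{gain}) with shift $0$ to these floors, and with shift $\tau$ to the other
wide floors. In both cases $\xi_j\le\sqrt{2\ln(8/\beta)}\le\tau/2$ for large $k$.
This proves (\ref{drift}) with
\[
\Gamma=D\tau/2,\qquad \Lambda=16k^{3/5}D\tau+Ck\eta^2 .
\]
Since $\eta^2\le Cc_2D\tau$, we can fix $c_2$ so that $3k\Lambda\le D\tau k^2/16$ for large
$k$. Lemma \ref{growth} then gives $D\tau k^2/16\le CD\sqrt{kR}$, that is,
$R\ge ck^3\tau^2$.
\eop

Riedel (1997a) evaluates the expected excess number of change points for a kernel
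smoother. The next theorem bounds this quantity from below for every rate optimal
convex smoother.

\begin{thm}\label{many}
Let Assumption A hold, and let $\fh_N$ be convex smoothers with
${\cal R}_\ell(\fh_N)\le C_*N^{-2\ell/(2\ell+1)}$. There is $c_*>0$, depending only on
$\ell,V,\sigma$ and $C_*$, such that for large $N$,
\[
\sup_{f\in\F_\ell}\big\{\E K_\ell(\fh_N)-K_\ell(f)\big\}\ge c_*\,N^{1/((2\ell+1)(4\ell-1))}.
\]
For extrema the bound is $c_*N^{1/9}$.
\end{thm}

\pf{Proof}
Again take $\sigma=1$. Constants may now depend on $V$ and $C_*$. Put
$R=C_*N^{1/(2\ell+1)}$. Let $k$ be the largest even integer not exceeding
$c_1(N/R)^{1/(4\ell-1)}$, let $w=\lfloor c_0n/k\rfloor$, and define $H$ by
$k\eta^2=2\ell R$. Then
\[
kH(N/w)^{\ell-1}\le Ck^{2\ell-1/2}\sqrt{R/N},
\]
so Assumption B holds for small $c_1$ and large $N$. Moreover, $D$ is of order
$\sqrt R$, and both $R/k$ and $k^2/R$ grow as positive powers of $N$. In particular,
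the probability in Lemma \ref{pin}(i) decays faster than any power of $N$.

Let $X$ be the maximum over $\omega$ of $\E[K(\fh(f_\omega+z))-K(f_\omega)]_+$. Fix $\omega$.
By Lemma \ref{pin}(ii), the probabilities that the estimate lies in $\Pi\setminus G_j$
sum to at most $X/2$. So at most $CX$ wide floors have $1-\pi_j(0)>e^{-9}/4$.
For these floors we use (\ref{crude}), noting that their $Z_j$ sum to at most
$C\sqrt{XR}$.

For every other wide floor, the Cauchy--Schwarz inequality gives
\[
1-\pi_j(3)\le\big[e^9(1-\pi_j(0))\big]^{1/2}\le\tfrac12 .
\]
Then $\xi_j(3)\le\sqrt{2\ln8}<5/2$, and we use (\ref{gain}) with $\tau=3$. Thus
(\ref{drift}) holds with $\Gamma=D/2$ and $\Lambda=C(R+DX+D\sqrt{XR})$. Dividing the
conclusion of Lemma \ref{growth} by $kD$ yields
\[
k\le C\big(\sqrt R+X+\sqrt{XR}\big).
\]
Since $\sqrt R=o(k)$ and $k\le R$, it follows that $X\ge ck^2/R$, which has the stated
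order. The excess is nonnegative on $\Pi$ and is always at least $-N$. Removing the
positive part therefore changes its expectation by $o(1)$.
\eop

The loss in Theorem \ref{lower} disappears when a second stage is allowed. Let
$\tilde f$ be least squares over $\F_\ell$, so that
$\E\|\tilde f-f\|^2\le R_N=O(N^{1/(2\ell+1)})$ on $\F_\ell$ (Guntuboyina et al.\ 2020).
Following the principle of Donoho (1988) and Davies, Kovac and Meise (2009), choose
a vector with the fewest $\ell$-change points within distance $\sqrt{R_N/\alpha}$ of
$\tilde f$. This estimator keeps the minimax rate. By Markov's inequality, it has
false change points with probability at most $\alpha$ for every $f\in\F_\ell$.
So the optimal rate is compatible with convexity, and it is compatible with the
absence of false change points, but not with both at once.

Our lower bounds are worst case statements about estimators of the form
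(\ref{prox}). They do not apply to penalties tuned from the data, to other data
fidelity terms, or to nonconvex penalties for which the total objective is convex
(Selesnick 2017). For $\ell\ge2$ we have shown that the minimax rate is unattainable,
but not that the exponent $(6\ell-2)/(6\ell+1)$ is sharp.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bach, F. (2011). Shaping level sets with submodular functions.
{\em Adv. Neural Inf. Process. Syst.} 24.
\item Celentano, M. and Montanari, A. (2022). Fundamental barriers to
high-dimensional regression with convex penalties. {\em Ann. Statist.} 50.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and
multiresolution. {\em Ann. Statist.} 29.
\item Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression,
confidence regions and regularization. {\em Ann. Statist.} 37. arXiv:0711.0690.
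\item Donoho, D. L. (1988). One-sided inference about functionals of a density.
{\em Ann. Statist.} 16.
\item Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet
shrinkage. {\em Ann. Statist.} 26.
\item Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk
bounds in univariate total variation denoising and trend filtering.
{\em Ann. Statist.} 48.
\item Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an
algorithm for clustering using convex fusion penalties. {\em Proc. 28th ICML}.
\item Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for
multimodality tests based on kernel density estimates.
{\em Probab. Theory Related Fields} 91.
\item Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines.
{\em Ann. Statist.} 25.
\item Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien.
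{\em Bull. Soc. Math. France} 93.
\item Riedel, K. S. (1997a). Improved asymptotics for zeros of kernel estimates via
a reformulation of the Leadbetter--Cryer integral. {\em Statist.\ Probab.\ Lett.} 32.
Posted to arXiv in March 2018.
\item Riedel, K. S. (1997b). Piecewise convex function estimation: pilot
estimators. {\em Ann. Statist.} 25. arXiv:1803.03899.
\item Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the
fused lasso method. Preprint.
\item Rost, H. (1981). Non-equilibrium behaviour of a many particle process:
density profile and local equilibria. {\em Z. Wahrsch. Verw. Gebiete} 58.
\item Selesnick, I. (2017). Total variation denoising via the Moreau envelope.
arXiv:1701.00439.
\item She, Y. (2010). Sparse regression with exact clustering.
{\em Electron. J. Stat.} 4.
\item Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend
filtering. {\em Ann. Statist.} 42.
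\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for
sparse linear models? Lower bounds for coordinate-separable M-estimators.
{\em Electron. J. Stat.} 11.
\end{list}

\end{document}
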